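# Hidden Convexity and the Complexity of Local Solutions in Multi-level Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a local minimizer of a nonconvex sparse regression objective can be computed efficiently, with no condition on the design. Our approach rests on a property of penalties that come from product decompositions: within a sign pattern, their fourth derivative is nonpositive along every line. For the Multi-level Lasso this implies that each sign pattern has a single region of local convexity and at most one locally optimal fit. It also yields an algorithm that descends from any starting point to a true local minimizer in time polynomial in the input length and in the number of digits requested. The guarantee covers bridge regression, and the multi-level model with any number of tasks once each coefficient has two task-specific factors. With only one such factor the problem is strongly NP-hard, already for two tasks with nearly orthogonal designs. Finally we prove a dichotomy for smooth separable concave penalties. Apart from the Lasso, descent is polynomial when the penalty has infinite slope at zero and nonpositive fourth derivative, and it is PLS-hard otherwise. SCAD and MCP are also PLS-hard.

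## 1. Introduction

We study the computation of local solutions in sparse regression with nonconvex penalties. Our starting point is the Multi-level Lasso of Lozano & Świrszcz (2012). It writes each coefficient of a multi-task model as a shared factor times a task-specific factor, and is fitted by alternating Lasso and garrote steps. The resulting penalty is a group bridge (Huang et al., 2009). Lozano and Świrszcz justify the method through its local solutions, and leave open the description of the regions where the objective is locally convex.

This reliance on local solutions is common to the area, because global minimization is strongly NP-hard (Chen et al., 2014; 2017). Under restricted strong convexity, stationary points have good statistical properties (Loh & Wainwright, 2015). Much less is known about computing a local minimizer for a general design. For the equality-constrained bridge problem, the local minimizers are vertices (Ge et al., 2011). For the penalized problem, the best worst-case bounds we know use $O(\epsilon^{-3/2})$ iterations and return a point that satisfies necessary optimality conditions up to $\epsilon$ (Bian et al., 2015; Haeser et al., 2019). These bounds are exponential in the number of digits, and the point returned may be far from every local minimizer. Linear convergence is known locally (Hu et al., 2017).

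This paper gives a polynomial algorithm and identifies its limits.

- We describe the regions of local convexity of the Multi-level Lasso exactly (Theorem 1).
- We compute a true local minimizer, reached by descent from any given point, in polynomial time. This holds for bridge regression and for deeper multi-level penalties (Theorem 2).
- We show that the same problem is strongly NP-hard for the original Multi-level Lasso with two tasks (Theorem 3).
- We show that, for smooth separable nonconvex penalties, both structural hypotheses of Theorem 2 are necessary unless all of PLS can be solved in polynomial time (Theorem 4 and Corollary 2). Here PLS is the class of polynomial local search problems.

The closest earlier work is by Ahmadi & Zhang. They show that the local minima of a cubic polynomial form a convex set inside a convex region of convexity, and find one by semidefinite programming (2022a). They also show that finding a local minimizer of a quadratic over a polytope is NP-hard (2022b). Theorem 1 is an analogue of their first result for non-polynomial objectives. Theorem 3 adapts their second argument, whose use of copositivity goes back to Murty & Kabadi (1987). Fearnley et al. (2024) prove related hardness for stationary points of quadratic programs.

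Two other ideas are borrowed. Running a convex method until it exposes nonconvexity is due to Carmon et al. (2017) and, for cutting planes, Hinder (2018). There each exposure buys a small decrease of the objective, and the running time is polynomial in $1/\epsilon$. Here each exposure removes a variable. Representing penalties as mixtures of exponentials follows Polson & Scott (2012).

## 2. Problem Formulation: Local Descent

There are $K$ tasks and $p$ features. Put $d=pK$, stack the responses into $Y$, and let $X$ be block diagonal with blocks $X^{(1)},\dots,X^{(K)}$. Write $\beta_i=(\beta_i^{(1)},\dots,\beta_i^{(K)})$ for the row of feature $i$. Unlabelled norms are Euclidean or operator norms.

### 2.1. The Objective and the Descent Problem

We consider
$$F(\beta)=\tfrac12\|Y-X\beta\|^2+\lambda T(\beta),\qquad \lambda>0.$$
The penalty $T\ge0$ is continuous, depends only on the absolute values of the coefficients, and is nondecreasing in each of them. The Multi-level Lasso sets $\beta_i^{(k)}=\theta_i\gamma_i^{(k)}$ and charges $\lambda_1\|\theta\|_1+\lambda_2\|\gamma\|_1$. Minimizing over factorizations gives $\lambda=2\sqrt{\lambda_1\lambda_2}$ and
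$$T(\beta)=\sum_i\sqrt{\|\beta_i\|_1}.\tag{1}$$

With (1), zero is always a local minimizer. The meaningful problem is therefore to improve a given point, such as a Lasso estimate.

**The descent problem.** The input consists of rational $X,Y,\lambda,\beta^0$ and $\epsilon\in(0,1)$, written in binary. Let $\mathcal V$ be the connected component of $\{F<F(\beta^0)+\epsilon\}$ that contains $\beta^0$. The output is a point within distance $\epsilon$ of a local minimizer of $F$ that lies in $\mathcal V$.

A solution exists whenever $\mathcal V$ is bounded. Methods that repeatedly minimize a convex majorant, such as reweighted $\ell_1$ (Candès et al., 2008), never leave $\mathcal V$.

A *face* is a set $O_\sigma=\{\beta:\operatorname{sign}\beta=\sigma\}$ with $\sigma\in\{-1,0,1\}^d$. We use three properties of a penalty.

- $T$ is *fourth-order concave* if it is $C^4$ on each face and its fourth derivative along every line in that face is nonpositive. Since the loss is quadratic, $F$ then has the same property.
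- $T$ is *steep* if, for every $\beta$ with support $S$ and every $C>0$, all $\beta'$ near $\beta$ satisfy $T(\beta')\ge T(\beta'_S)+C\|\beta'_{S^c}\|$.
- $T$ is *computable* if, on each face, $T$ and its derivatives of order at most four can be evaluated at rational points to accuracy $2^{-L}$ in time polynomial in $L$ and the length of the point. We also require them to be bounded by $2^{\mathrm{poly}(d,L)}$ when the nonzero coordinates have magnitudes in $[2^{-L},2^L]$.

### 2.2. Algorithm for Local Descent

The algorithm depends on the following fact about functions of one variable.

**Lemma 1.** *Let $\phi$ be $C^4$ on an interval containing $0$, with $\phi''''\le0$.*

*(i) On at least one side of $0$, $\phi(s)\le\phi(0)+\phi'(0)s+\frac12\phi''(0)s^2$ for all $s$.*

*(ii) Suppose the interval contains $1$, $\phi'(0)\ge0$ and $\phi(1)\le\phi(0)$. Then $\phi(s)\le\phi(0)$ either for all $s\le0$ or for all $s\ge1$.*

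*Proof.* For (i), apply Taylor's theorem on the side where $\phi'''(0)s\le0$.

If (ii) fails, the mean value theorem gives $a<0<b<1<c$ with
$$\phi'(a)<0,\qquad \phi'(0)\ge0,\qquad \phi'(b)\le0,\qquad \phi'(c)>0.$$
So $\phi''$ is positive, then nonpositive, then positive at three successive points. This is impossible because $\phi''$ is concave. ∎

Part (ii) has an algorithmic meaning. Suppose that a gradient cut at $y$ discards a better point $w$, which cannot happen for a convex function. Then the line through $y$ and $w$ leads from one of these two points to the boundary of the domain without rising above the value at $y$. On the boundary of a face, some coefficient is zero.

We first treat a function $f$ on the cube $[0,1]^n$. Let $M\ge n$ bound the norms of its first three derivatives. Given $\eta\in(0,1)$, set
$$\mu=\frac{\eta}{16M^2},\quad \delta=\frac{\mu^2}{32M},\quad \kappa=\frac{\mu}{4M},\quad r=\frac{\kappa\delta}{4M},\quad \zeta=\frac{\kappa\delta^2}{4M}.$$

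**Algorithm 1: Cutting-plane descent on a cube**

**Input:** $f$, a starting point $x^0$, and $\eta$.

1. Run the ellipsoid method until the part of the cube that survives all cuts has volume less than $(2r)^n$. If a query $z_t$ is outside the cube, cut with the normal of a violated facet. Otherwise:
   - Find $y_t\in[x^0,z_t]$ such that $f\le f(x^0)+\eta/2$ on $[x^0,y_t]$, and either $y_t=z_t$ or $\langle\nabla f(y_t),z_t-x^0\rangle\ge\eta/32$.
   - Choose a rational $g_t\neq0$ within $\zeta$ of $\nabla f(y_t)$. Keep the half-space $\langle g_t,w-z_t\rangle\le0$.
2. Among $x^0$ and the $y_t$, choose $x$ with the smallest value of $f$, up to error $\zeta$. If $x$ is within $\mu$ of the boundary, return a nearest boundary point.
3. Compute $g$ within $\zeta$ of $\nabla f(x)$. If $\|g\|\ge\delta$, find $w$ with $\|w-(x-\kappa g)\|_\infty\le r$ that was discarded by some cut $t$. On the line through $y_t$ and $w$, *exit* along the piece behind $y_t$ or the piece beyond $w$.
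4. Otherwise compute a rational symmetric $H$ within $\mu/2$ of $\nabla^2f(x)$. If $H\succeq\frac32\mu I$, return $x$. If not, find $v$ with $v^THv<\frac32\mu\|v\|^2$, and *exit* from $x$ in direction $v$ or $-v$.

To *exit*, estimate the maximum of $f$ on each of the two pieces within $\eta/8$. Then return the boundary endpoint of the piece with the smaller estimate.

The full procedure applies Algorithm 1 to the current face and drops a variable each time a boundary point is returned.

### 2.3. Orthonormal Design Case and Relationship with Alternating Optimization

Alternating optimization is not polynomial even with one observation. Take $p=K=1$, $X=1$, $\lambda_1=\lambda_2=2$ and $Y=3-h$, where $0<h\le1/4$. For $u>0$,
$$F'(u^2)=\frac{(u-1)^2(u+2)+hu}{u}>0.$$
Also $F'<0$ on the negative axis, so zero is the only local minimizer.

The Lasso step and the garrote step both map the last factor $u$ to $u^+=(Yu-2)_+/u^2$. While $1-\sqrt h\le u\le1$,
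$$0<u-u^+\le\frac{(u-1)^2(u+2)+hu}{u^2}\le16h.$$
From the standard initialization $\theta=1$, both factors therefore stay within $\sqrt h$ of $1$ for $\lfloor 1/(16\sqrt h)\rfloor$ steps. With $h=2^{-L}$, an input of $O(L)$ bits keeps a spurious variable for order $2^{L/2}$ steps. The point $\beta=1$ also shows that an almost stationary point can be far from every local minimizer.

### 2.4. Extensions to Deeper Decompositions

For fixed rational $a,b\in(0,1]$, let
$$T_{a,b}(\beta)=\sum_i\Big(\sum_k|\beta_i^{(k)}|^a\Big)^b.$$
The Multi-level Lasso uses $T_{1,1/2}$, and bridge regression uses $T_{q,1}$ with $q<1$.

Suppose each coefficient is $\theta_i$ times $m$ task-specific factors, with an $\ell_1$ penalty on every factor. The task-specific factors cost at least $m\lambda_2\theta_i^{-1/m}\sum_k|\beta_i^{(k)}|^{1/m}$, with equality when they have equal magnitudes. Minimizing over $\theta_i$ then gives a multiple of $T_{1/m,\,m/(m+1)}$.

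**Proposition 1.** *Every $T_{a,b}$ is fourth-order concave and computable. It is steep if $a<1$, or if $K=1$ and $b<1$.*

*Proof.* Let $x_k>0$ be the magnitudes of the nonzero entries of one row. If $b=1$, fourth-order concavity follows by differentiating $x^a$. If $b<1$, use
$$u^b=\frac{b}{\Gamma(1-b)}\int_0^\infty(1-e^{-su})s^{-1-b}\,ds.$$
The function $x\mapsto e^{-sx^a}$ is the Laplace transform of a probability law on $[0,\infty)$, namely a positive stable law or a point mass. Hence $(\sum_kx_k^a)^b$ is a positive mixture of functions $1-e^{-\langle\xi,x\rangle}$.

In any direction $v$, such a function has fourth derivative $-\langle\xi,v\rangle^4e^{-\langle\xi,x\rangle}\le0$. Its fourth finite differences are therefore nonpositive. The mixture inherits this property, and it is smooth, so its fourth derivative is nonpositive.

Computability follows from the explicit formula. Near a given point, adding new small entries to a row raises its penalty by at least a constant times the sum of their $a$-th powers. This gives steepness for $a<1$. For $K=1$ the penalty is $\sum_i|\beta_i|^{ab}$, which is steep when $ab<1$. ∎

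## 3. Theoretical Guarantees

### 3.1. Regions of Local Convexity

Consider the penalty (1) and a sign pattern $\sigma\ne0$ with support $S$. Let $B$ have one row for each $(i,k)\in S$ and one column for each active feature. Its only nonzero entries are $B_{(i,k),i}=\sigma_i^{(k)}$. Let $\mathcal C_\sigma$ be the part of $O_\sigma$ where the Hessian of $F|_{O_\sigma}$ is positive semidefinite.

**Theorem 1.** *The following hold for the Multi-level Lasso, with any designs and responses.*

*(a) The region $\mathcal C_\sigma$ is convex. If $X_S$ has full column rank, it is the set of $\beta\in O_\sigma$ with*
$$\operatorname{diag}\big(\|\beta_i\|_1^{3/2}\big)\succeq\tfrac\lambda4\,B^T(X_S^TX_S)^{-1}B.\tag{2}$$

*(b) Every local minimizer of $F|_{O_\sigma}$ minimizes $F$ over $\mathcal C_\sigma$. All such minimizers have the same fit $X\beta$ and the same row norms. There is at most one if $X_S$ has full column rank.*

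*(c) If $c$ is smaller than the minimum of $F$ on the relative boundary of $O_\sigma$, then $\{\beta\in O_\sigma:F(\beta)\le c\}$ is convex.*

*Proof.* (a) The Hessian form is
$$\|X_Sv\|^2-\tfrac\lambda4\sum_i\|\beta_i\|_1^{-3/2}(B^Tv)_i^2.$$
Each $\|\beta_i\|_1$ is linear on $O_\sigma$, so the form is concave in $\beta$ for every $v$. Thus $\mathcal C_\sigma$ is an intersection of convex sets. Taking Schur complements gives (2).

(b) A local minimizer lies in $\mathcal C_\sigma$ and has zero gradient, and $F$ is convex on $\mathcal C_\sigma$. So it minimizes $F$ there, and $F$ is constant on the segment between two such points. Let $v$ be their difference. Along the segment, the fourth derivative is
$$-\tfrac{15\lambda}{16}\sum_i\|\beta_i\|_1^{-7/2}(B^Tv)_i^4.$$
It vanishes, so $B^Tv=0$. The second derivative then gives $X_Sv=0$.

(c) Suppose $F(x),F(w)\le c$ but $F>c$ somewhere on $[x,w]$. Choose $c'>c$ below both the boundary minimum and the maximum on this segment. Let $y$ be the first point of the segment with $F(y)=c'$. Lemma 1(ii), applied from $y$ toward $w$, gives $F\le c'$ on a piece of the line that runs to the boundary or to infinity. The first case contradicts the choice of $c'$. The second contradicts $T(\beta)\ge\|\beta\|_\infty^{1/2}$. ∎

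For orthonormal designs, (2) says that $\|\beta_i\|_1^{3/2}\ge\lambda K_i/4$, where $K_i$ is the number of tasks that use feature $i$.

### 3.2. Analysis of Algorithm 1

A function is *evaluable* if it and its first three derivatives can be computed at rational points to any accuracy, in time polynomial in the number of digits and the length of the point.

**Lemma 2.** *Let $\phi\in C^4[0,1]$ be evaluable, with $\phi''''\le0$ and $|\phi'|,|\phi''|\le N$, where $N\ge1$. Given $\eta\in(0,1)$, one can find each of the following in time polynomial in $\log(2N/\eta)$:*

*(i) a point $t$ with $\phi(t)\ge\max\phi-\eta$;*

*(ii) a point $t$ such that $\phi\le\phi(0)+\eta/2$ on $[0,t]$, and either $t=1$ or $\phi'(t)\ge\eta/32$.*

*Proof.* (i) Put $\psi(s)=\phi(s)-\eta s^4/3$, so that $\psi''''\le-8\eta$. Call an interval short if its length is at most $\eta/(3N+6)$.

For $j=4,3,2,1$ in turn, we partition $[0,1]$ into intervals that are short or on which $\psi^{(j)}$ has a known constant sign. For $j=4$ no division is needed. Where $\psi^{(j+1)}$ has a known sign, $\psi^{(j)}$ is monotone in a known direction. Repeated sign tests then split that interval into a short bracket and at most two intervals of constant sign.

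These tests need only polynomial precision. Divide the current bracket into five parts of length $h$. The $(4-j)$-th finite difference of $\psi^{(j)}$ with spacing $h$ has magnitude at least $8\eta h^{4-j}$. So $|\psi^{(j)}|\ge\eta h^3$ at one of the four interior points. The sign there can be determined, and the bracket shrinks to at most $4/5$ of its length.

At the end there are at most $27$ intervals. On each, $\psi$ is monotone or varies by at most $\eta/3$. Return the best endpoint, evaluating $\psi$ within $\eta/6$.

(ii) The function $m(t)=\max_{[0,t]}\phi-\phi(0)$ is nondecreasing and $N$-Lipschitz, and part (i) evaluates it to any accuracy. Estimating $m(1)$ within $\eta/32$ certifies either $m(1)\le\eta/2$ or $m(1)>3\eta/8$. In the first case return $1$.

In the second case, bisection finds $t_1$ with $\eta/4\le m(t_1)\le\eta/2$. Part (i) then gives $t_2\le t_1$ with $\phi(t_2)\ge\phi(0)+\eta/8$. Repeatedly halve $[0,t_2]$, keeping the half on which $\phi$ rises more. With polynomially many digits, the average slope on the retained interval stays at least $\eta/16$. When its length is below $\eta/(32N)$, return its left endpoint. ∎

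We use the central-cut ellipsoid method in the following form (Grötschel et al., 1988, Theorem 3.2.1). It proposes rational points $z_t$ and receives arbitrary nonzero rational vectors $g_t$. After polynomially many rounds, the set
$$\{w\in[0,1]^n:\langle g_t,w-z_t\rangle\le0\text{ for all }t\}$$
has volume less than $(2r)^n$. The number of rounds and the lengths of the $z_t$ are polynomial in $n$ and $\log(1/r)$. The running time is polynomial in these quantities and the lengths of the $g_t$.

Call a point *reachable* if it is joined to $x^0$ by a path in the cube on which $f\le f(x^0)+\eta$.

**Proposition 2.** *Let $f\in C^4([0,1]^n)$ be evaluable, with nonpositive fourth derivative along every line. Algorithm 1 runs in time polynomial in $n$, $\log(2M/\eta)$ and the length of $x^0$. It returns a reachable point that either lies on the boundary or is within $\eta$ of a reachable interior local minimizer with positive definite Hessian.*

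*Proof.* Write $c_0=f(x^0)$, and note that the cube has diameter at most $M$.

*Step 1.* Lemma 2(ii) supplies the points $y_t$, and they are reachable. Since $M\zeta\le\eta/32$,
$$\langle g_t,z_t-y_t\rangle\ge0.\tag{3}$$

*Step 2.* The point $x$ is reachable. It satisfies $f(x)\le c_0+\zeta$, and $f(x)\le f(y_t)+\zeta$ for all $t$. Moving a distance $\mu$ raises $f$ by at most $M\mu\le\eta/16$, so a boundary point returned here is reachable.

For the remaining steps, Lemma 2(i) implements an exit. The returned endpoint is reachable provided that both pieces start at reachable points and $f\le c_0+3\eta/4$ on at least one of them.

*Step 3.* Suppose $\|g\|\ge\delta$. Let $\mathcal W$ be the cube of half-side $r$ centered at $x-\kappa g$. Each $w\in\mathcal W$ has the form $x-\kappa g+e$ with $\|e\|\le\kappa\delta/4$. Hence
$$\|w-x\|\le\tfrac54\kappa\|g\|<\mu,$$
and $\mathcal W$ lies in the unit cube. Since $\zeta\le\delta/10$ and $M\kappa=\mu/4\le1/64$,
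$$\langle\nabla f(x),w-x\rangle+\tfrac M2\|w-x\|^2
\le-\big(\tfrac34-\tfrac18-\tfrac1{64}\big)\kappa\|g\|^2\le-2M\zeta.$$
So $f\le f(x)$ on $[x,w]$, the point $w$ is reachable, and
$$f(w)\le f(y_t)-M\zeta\quad\text{for all }t.\tag{4}$$

The volume of $\mathcal W$ is $(2r)^n$, so some cut $t$ discards a point $w\in\mathcal W$. Such a pair is found by maximizing each linear function $\langle g_t,\cdot\rangle$ over $\mathcal W$. This cut is not a facet cut, since those discard no point of the unit cube. By (3), $\langle g_t,w-y_t\rangle>0$.

Define
$$\tilde f(z)=f(z)+\langle g_t-\nabla f(y_t),z-y_t\rangle.$$
It differs from $f$ by at most $M\zeta$ and has the same fourth derivatives. Its derivative at $y_t$ toward $w$ is positive, and $\tilde f(w)\le\tilde f(y_t)$ by (4). Lemma 1(ii) shows that on one of the two outer pieces
$$f\le f(y_t)+M\zeta\le c_0+3\eta/4.$$

*Step 4.* Now $\|\nabla f(x)\|\le2\delta$. Symmetric Gaussian elimination performs the test on $H$, and produces a rational $v$ if the test fails.

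If the test succeeds, then $\nabla^2f\succeq\frac\mu2I$ on the ball of radius $\varrho=\mu/(2M)$ about $x$. On its boundary sphere,
$$f\ge f(x)-2\delta\varrho+\mu\varrho^2/4>f(x).$$
So the interior of the ball contains a local minimizer with positive definite Hessian. It is reachable by convexity.

If the test fails, the second derivative in the unit direction $v/\|v\|$ is at most $2\mu$. By Lemma 1(i), on one entire side of $x$,
$$f\le f(x)+2\delta M+\mu M^2\le c_0+3\eta/4.\qquad∎$$

### 3.3. Polynomial-Time Descent

**Theorem 2.** *Let $T$ be fourth-order concave, steep and computable. Assume that $X$ has full column rank, or that $T(\beta)\ge\|\beta\|_\infty^c$ for a constant $c>0$. Then the descent problem can be solved in deterministic polynomial time. The local minimizer found is strict, and its sign pattern is returned exactly.*

*In particular, this holds with arbitrary designs for:*

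- *bridge regression with any fixed rational exponent in $(0,1)$;*
- *the Multi-level Lasso with one task;*
- *the multi-level penalty with a fixed number $m\ge2$ of task-specific factors and any number of tasks.*

*Proof.* Either assumption gives an integer $R\ge2$ of polynomial length such that $F(\beta)\le F(\beta^0)+1$ implies $\|\beta\|_\infty<R$. Let $\Lambda\ge1$ be a rational Lipschitz constant, of polynomial length, for the loss on $[-R,R]^d$. Put
$$\eta=\frac{\epsilon}{2d+2},\qquad \tau=\frac{\eta}{d\Lambda}.$$
Starting from $\beta^0$, alternate two operations.

1. Replace each nonzero magnitude by the largest multiple of $\tau$ strictly below it. If the result is zero, return it.
2. Let $\sigma$ be the current sign pattern. Map the box $\{\beta\in O_\sigma:\tau\le|\beta_j|\le R\text{ whenever }\sigma_j\neq0\}$ affinely onto a unit cube. Run Algorithm 1 on $F$ with accuracy $\eta/R$. Stop if it returns an interior point.

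Along the straight path of operation 1, the penalty does not increase and the loss rises by at most $\eta$. This operation also keeps the length of the current point polynomially bounded. In operation 2, computability gives a bound $M$ of polynomial length, so Proposition 2 applies.

The first $2d+1$ operations follow a path on which $F\le F(\beta^0)+(2d+1)\eta$. This path stays in $\mathcal V$, so no magnitude reaches $R$. Every boundary point returned therefore has a magnitude equal to $\tau$, which the next rounding sets to zero. Hence the procedure stops after at most $d$ calls to Algorithm 1.

The output lies in $\mathcal V$. It is within $\eta$ of a point $\hat\beta\in\mathcal V$ that has the same sign pattern and is a strict local minimizer on its face. Let $S$ be its support. By steepness, all $\beta'$ near $\hat\beta$ satisfy
$$F(\beta')\ge F(\beta'_S)+\|\beta'_{S^c}\|.$$
So $\hat\beta$ is a strict local minimizer in $\mathbb R^d$.

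The listed cases follow from Proposition 1 and the bound $T_{a,b}(\beta)\ge\|\beta\|_\infty^{ab}$. ∎

Steepness was used only in the last step. For the original Multi-level Lasso it can be replaced by a small change of the weights.

**Corollary 1.** *Consider (1) with any $K$, and let $\alpha\in(0,1)$ be rational. Let $L>0$ bound the squared column norms of $X$, and let $\bar F\ge F(\beta^0)+1$, both rational. With at most $1+64L\bar F^3/(\alpha^2\lambda^4)$ polynomial-time runs of the procedure above, one finds a point within $\epsilon$ of some $\hat\beta$ with $F(\hat\beta)<F(\beta^0)+\epsilon$. This $\hat\beta$ is a strict local minimizer once its zero entries are given weight $1+\alpha$ inside the norms $\|\beta_i\|_1$.*

*Proof.* For a nonzero row put $w_i=\lambda/(2\sqrt{\|\beta_i\|_1})$. When $F\le\bar F$, we have $w_i\ge\lambda^2/(2\bar F)$.

After each run, look for a zero entry in a nonzero row whose column has inner product at least $(1+\alpha/2)w_i$, in absolute value, with the residual. If there is one, move that entry by $\alpha\lambda^2/(4\bar FL)$ in the direction of the inner product. By concavity of the square root, $F$ falls by at least
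$$G=\frac{\alpha^2\lambda^4}{32L\bar F^2}.$$
Run the procedure again from the new point. If every run uses accuracy at most $\min(\epsilon,G/2)$, there are at most $1+2\bar F/G$ runs.

After the last run there is no such entry. The second-order condition on the face gives $\|\hat\beta_i\|_1^{3/2}\ge\lambda/(4L)$ for each nonzero row. So polynomially many digits of accuracy ensure that the corresponding inner products at $\hat\beta$ are strictly below $(1+\alpha)w_i(\hat\beta)$. These strict inequalities, together with the infinite slope on zero rows, replace steepness in the last step of Theorem 2. ∎

## 4. Hardness Results

### 4.1. The Multi-level Lasso with Two Tasks

**Theorem 3.** *For the Multi-level Lasso with $K=2$, the descent problem is strongly NP-hard. This holds even when:*

- *the first Gram matrix is $4I$, and the second is within $p^{-2}$ of $I$;*
- *$\epsilon$ is inverse polynomial;*
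- *any local minimizer with $F<F(\beta^0)+\epsilon$ is accepted, whether or not it lies in $\mathcal V$.*

*It is also co-NP-hard to decide whether the output of the alternating procedure, started at $\theta=\mathbf 1$, is a local minimizer.*

*Proof.* Take a graph on $p$ vertices with adjacency matrix $A$ and independence number $\alpha$, and an integer $r$ with $2\le r\le p$. Deciding whether $\alpha\ge r$ is NP-hard. With $J$ the all-ones matrix, put
$$Q=(2r-1)(I+2A)-2J,\qquad N=100p^2,\qquad \nu=N^{-2}.$$
The entries of $Q$ have magnitude at most $4p$.

*The instance.* Let $X^{(1)}=2I$ and $Y^{(1)}=\frac{14}5\mathbf 1$.

The integer matrix $N^2I+Q$ is strictly diagonally dominant. It therefore equals $Z^TZ$, where $Z$ has polynomially many rows of the forms $\mathbf e_i\pm\mathbf e_j$ and $\mathbf e_i$, and every $\mathbf e_i$ occurs. Let $X^{(2)}=Z/N$. Let $Y^{(2)}$ equal $8N/5$ on one copy of each row $\mathbf e_i$, and zero elsewhere. Then
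$$X^{(2)T}X^{(2)}=I+\nu Q,\qquad X^{(2)T}Y^{(2)}=\tfrac85\mathbf 1.$$
Take $\lambda_1=\lambda_2=8/5$, so that $\lambda=16/5$. Write $\beta=(u,v)$ for the two tasks, and let $\beta^0=(\mathbf 1,0)$.

From $\theta=\mathbf 1$, the Lasso step returns $\beta^0$ and the garrote step returns $\theta=\mathbf 1$. So $\beta^0$ is the output of the alternating procedure.

*Every local minimizer is nonnegative.* Stationarity in a largest coordinate of $v$ gives $(1-4p^2\nu)\|v\|_\infty\le8/5$. Hence $\|v\|_\infty\le2$ and $\nu\|Qv\|_\infty<8/5$. The partial derivative of $F$ in any negative coordinate of $u$ or $v$ is then negative, so no such coordinate exists.

*An expansion.* For $u,v\ge0$ put $y_i=u_i+v_i-1\ge-1$. Direct calculation gives
$$F(\beta)-F(\beta^0)=\frac\nu2v^TQv+\sum_i\Big[\frac{(5v_i-4y_i)^2}{10}+h(y_i)\Big],\tag{5}$$
where
$$h(y)=\tfrac{16}5\Big(\sqrt{1+y}-1-\tfrac y2+\tfrac{y^2}8\Big)=\tfrac25\big(\sqrt{1+y}-1\big)^3\big(\sqrt{1+y}+3\big).$$

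*Case $\alpha<r$.* For $y_i\ge0$ we have $h(y_i)\ge0$. For $y_i<0$,
$$|h(y_i)|\le\tfrac65y_i^2\le\tfrac3{40}(5v_i-4y_i)^2.$$
The theorem of Motzkin & Straus (1965) states that $v^T(I+A)v\ge\|v\|_1^2/\alpha$ for $v\ge0$. It gives $v^TQv\ge\|v\|_1^2/(r-1)$. Since $5v-4y=v-4(u-\mathbf 1)$, every $\beta\ge0$ satisfies
$$F(\beta)-F(\beta^0)\ge\frac\nu{2p}\|v\|^2+\frac1{40}\|v-4(u-\mathbf 1)\|^2\ge\frac\nu{4p}\|\beta-\beta^0\|^2.\tag{6}$$
A global minimizer exists and is nonnegative, so it equals $\beta^0$.

*Case $\alpha\ge r$.* We show that no local minimizer lies within $\varrho=\nu/100$ of $\beta^0$. Suppose $\beta$ is one. Then $|y_i|\le2\varrho$, and in this range $|h'(y)|\le y^2$ and $|h''(y)|\le2|y|$.

Stationarity in $y_i$ gives $\frac45(5v_i-4y_i)=h'(y_i)$, which implies $|y_i|\le2v_i$.

Let $S$ be the support of $v$, and let $z$ be supported on $S$. Moving $(v,y)$ in the direction $(z,\frac54z)$ leaves the squares in (5) unchanged. Local minimality therefore gives
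$$\nu(Qv)_i=-\tfrac54h'(y_i)\quad(i\in S),\qquad \nu z^TQz+\tfrac{25}{16}\sum_iz_i^2h''(y_i)\ge0.\tag{7}$$
If $S$ contained an edge $ij$, then $z=\mathbf e_i-\mathbf e_j$ would have $z^TQz=2-4r\le-6$, contradicting (7). So $S$ is independent and $Q_{SS}=(2r-1)I-2J$. The eigenvalues of this matrix are odd integers. By (7),
$$\nu\|v\|\le\nu\|Q_{SS}v_S\|\le\tfrac52\varrho\|y\|\le5\varrho\|v\|.$$
Thus $v=0$ and $y=0$, so $\beta=\beta^0$.

Now let $z$ be the indicator of an independent set of size $r$. Along $(v,y)=s(z,\frac54z)$ with $s>0$, the right side of (5) is $-\nu rs^2/2+O(s^3)$. So $\beta^0$ is not a local minimizer, a contradiction.

*Conclusion.* Take $\epsilon=\nu\varrho^2/(64p)$. In the first case, (6) places every acceptable output within $\varrho/2$ of $\beta^0$. In the second case, every acceptable output is farther away than $\varrho/2$. The output thus decides whether $\alpha\ge r$. Moreover, $\beta^0$ is a local minimizer exactly when $\alpha<r$. All numerators and denominators in the instance are polynomially bounded. ∎

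### 4.2. A Dichotomy for Separable Penalties

Now let $K=1$ and $T(\beta)=\sum_j\rho(|\beta_j|)$. Here $\rho$ is a fixed continuous, concave, nondecreasing function with $\rho(0)=0$. We assume that the derivatives of $\rho$ used below can be computed at rational points in time polynomial in the number of digits.

**Theorem 4.** *The descent problem is PLS-hard, even for $\lambda=1$ and designs of full column rank, in each of the following cases.*

*(a) $\rho$ is $C^3$ on some interval $[0,t]$, and is $C^3$ with $\rho''<0$ on some open interval.*

*(b) $\rho$ is $C^5$ on $(0,\infty)$, and $\rho''''>0$ somewhere.*

Case (a) includes SCAD (Fan & Li, 2001), MCP (Zhang, 2010) and the penalty $\log(1+t)$.

We reduce from local max-cut, which is PLS-complete (Schäffer & Yannakakis, 1991). Its input is a symmetric matrix $W$ of nonnegative integers with zero diagonal. The goal is to find $s\in\{\pm1\}^n$ with $s_k\sum_lW_{kl}s_l\le0$ for every $k$.

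Put $\bar W=1+\sum_{k<l}W_{kl}$, $C=2\cdot10^4\,\bar W^3$ and $\omega=(100\bar W)^{-3}$. For $z=(u,v)\in\mathbb R^{2n}$ define
$$P(z)=\sum_{k<l}W_{kl}(u_k^2u_l^2+v_k^2v_l^2)+\tfrac12\sum_ku_k^2v_k^2+C\sum_k(u_k^2+v_k^2-1)^2.$$
Let $z^0=(\mathbf 1,0)$. Note that $P(z)=q(z^2)$ for a quadratic polynomial $q$, where the square is taken coordinatewise.

**Lemma 3.** *On $[-2,2]^{2n}$, let the gradient and Hessian of $\tilde P$ be within $\omega$ of those of $P$. Suppose $z$ is a local minimizer of $\tilde P$ with $P(z)\le P(z^0)+2$. Then each $u_k^2-v_k^2$ is within $0.02$ of a sign $s_k$, and $s$ is a locally maximal cut.*

*Proof.* Since $P(z)\le2\bar W$, each $R_k=u_k^2+v_k^2$ is within $1/(100\bar W)$ of $1$. Fix $k$ and write $(u_k,v_k)=\sqrt{R_k}\,(\cos\frac\vartheta2,\sin\frac\vartheta2)$. As a function of $\vartheta$,
$$P=\text{const}+\tfrac12R_kb\cos\vartheta+\tfrac18R_k^2\sin^2\vartheta,\qquad b=\sum_lW_{kl}(u_l^2-v_l^2).$$
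Put $G=\frac12R_kb-\frac14R_k^2\cos\vartheta$. The first and second order conditions for $\tilde P$ give
$$|G\sin\vartheta|\le\omega,\qquad G\cos\vartheta+\tfrac14R_k^2\sin^2\vartheta\le\omega.$$
Multiplying the second inequality by $|\sin\vartheta|$ yields $|\sin\vartheta|^3\le9\omega$. So $u_k^2-v_k^2=R_k\cos\vartheta$ is within $0.02/\bar W$ of $s_k=\operatorname{sign}\cos\vartheta$.

This holds for every $k$, so $|b-\sum_lW_{kl}s_l|\le0.02$. Also $G\cos\vartheta\le\omega$ gives $s_kb\le0.52$. The integer $s_k\sum_lW_{kl}s_l$ is therefore at most $0.54$, and hence at most zero. ∎

*Proof of Theorem 4.* We embed $P$ at a small rational scale $\kappa$. All constants in $O(\cdot)$ are at most exponential in a polynomial of the input length, so $\kappa$ can be taken of polynomial length.

*Prescribing the quadratic part.* Fix a rational base point $t\ge0$ and write $\beta=t+\Delta$. Let $D=\operatorname{diag}(-\rho''(t_j))\succeq0$. Let $\mathrm{Rem}_j$ be the remainder of the second-order Taylor expansion of $\rho$ at $t_j$. Given a quadratic polynomial $E$ with $D+\nabla^2E\succ0$, choose the loss to be
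$$E(\Delta)+\tfrac12\Delta^TD\Delta-\sum_j\rho'(t_j)\Delta_j$$
up to a constant. Then for $\beta\ge0$,
$$F(\beta)=\text{const}+E(\Delta)+\sum_j\mathrm{Rem}_j(\Delta_j).\tag{8}$$
We round $\rho'(t_j)$ and $\rho''(t_j)$ to accuracy $\kappa^{10}$. The resulting errors are absorbed in the error terms below.

Such a loss comes from rational $X,Y$, with $X$ of full column rank, that can be computed in polynomial time. To get $X$, take an $LDL^T$ factorization of the Hessian. Write each positive pivot $a/b=ab/b^2$ as a sum of rational squares, using the binary expansion of $ab$. Then choose $Y$ to give the linear term. From now on we drop the constant in (8).

*Case (a).* Choose a rational $t_0>0$ in the interval where $\rho''<0$. Use $2n$ features with base point $0$ and $2n$ features with base point $t_0$. Parametrize them by $x,w\in\mathbb R^{2n}$ through
$$\Delta=(\kappa^2x,\ \kappa^2x+w),\qquad E=\kappa^5q(x)+\kappa^{-6}\|w\|^2.$$
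The first term of $E$ has Hessian $O(\kappa)$ in $\Delta$. The sum of $D$ and the Hessian of the second term is bounded below by a fixed positive multiple of $I$. So $D+\nabla^2E\succ0$.

Let $x_-$ denote the negative part of $x$. On $\mathcal R=\{\|x\|_\infty\le4,\ \|w\|\le\kappa^4\}$,
$$\kappa^{-5}F=q(x)+2\rho'(0)\kappa^{-3}\|x_-\|_1+\kappa^{-11}\|w\|^2+O(\kappa).$$
For fixed $w$, the error term has Lipschitz constant $O(\kappa)$ in $x$, and has $C^2$ norm $O(\kappa)$ on $x\ge0$. Since $\rho'(0)>0$, raising a negative $x_j$ toward zero strictly lowers $F$.

Start at $x=z^0$, $w=0$, and take $\epsilon=\kappa^5$. On the boundary of $\mathcal R$, one of three things happens: $\|w\|=\kappa^4$, some $x_j=-4$, or some $x_j=4$. In each case $F>F(\beta^0)+\epsilon$. For the last case, first raise the negative coordinates to zero and then use $q\ge9C$. Hence $\mathcal V$ lies in the interior of $\mathcal R$.

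A local minimizer in $\mathcal V$ has $x\ge0$. Fix its $w$ and let $\tilde P(z)$ be $\kappa^{-5}F$ evaluated at $x=z^2$. Then $z=\sqrt x$ satisfies the hypotheses of Lemma 3. The output determines $x$ within $\kappa^3$, and so it determines the cut.

*Case (b).* The fourth derivative is also negative somewhere. Otherwise $\rho''$ would be convex and nonpositive on $(0,\infty)$, and hence nonincreasing. It is not identically zero, so $\rho'$ would tend to $-\infty$, which is impossible. We can therefore choose rationals $t_+,t_->0$ with $\rho''(t_\pm)<0$ and $\pm\rho''''(t_\pm)>0$.

Using $12u^2v^2=(u+v)^4+(u-v)^4-2u^4-2v^4$, write
$$P(z)=P_2(z)+\sum_jc_j\langle a_j,z\rangle^4.$$
Here $P_2$ has degree two, each $c_j\ne0$, and the $a_j$ include all coordinate vectors.

For each $j$ use two features with base point $t_j=t_{\operatorname{sign}c_j}$. Let $\alpha_j$ be a rational within $\kappa$ of $(12c_j/\rho''''(t_j))^{1/4}$. Let $A$ be the injective linear map that assigns the values $\pm\alpha_j\langle a_j,z\rangle$ to these two features. Write
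$$\Delta=\kappa Az+w,\quad w\perp\operatorname{range}A,\qquad E=\kappa^4P_2(z)+\kappa^{-6}\|w\|^2.$$
Now $D\succ0$, and the first term of $E$ has Hessian $O(\kappa^2)$ in $\Delta$. So $D+\nabla^2E\succ0$.

When $w=0$, the cubic terms of each pair of features cancel, and the quartic terms sum to $\kappa^4(c_j+O(\kappa))\langle a_j,z\rangle^4$. Thus on $\mathcal R=\{\|z\|_\infty\le2,\ \|w\|\le\kappa^4\}$,
$$\kappa^{-4}F=P(z)+\kappa^{-10}\|w\|^2+O(\kappa).$$
For fixed $w$, the error term has $C^2$ norm $O(\kappa)$ in $z$.

Start at $z=z^0$, $w=0$, and take $\epsilon=\kappa^4$. On the boundary of $\mathcal R$, either $P\ge9C$ or the second term equals $\kappa^{-2}$. So $\mathcal V$ lies in the interior of $\mathcal R$. Every local minimizer in $\mathcal V$, with its $w$ fixed, satisfies the hypotheses of Lemma 3. The output determines $z$ within $O(\kappa^3)$, and so it determines the cut. ∎

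**Corollary 2.** *Let $\rho$ be computable and $C^5$ on $(0,\infty)$. Assume that either $\rho'(0+)=\infty$ or $\rho$ is $C^3$ up to zero. On designs of full column rank, descent is solvable in polynomial time if $\rho$ is linear, or if*
$$\rho'(0+)=\infty\quad\text{and}\quad\rho''''\le0\ \text{ on }(0,\infty).$$
*For every other such $\rho$, descent is PLS-hard.*

*Proof.* A linear $\rho$ gives a convex quadratic program. The displayed conditions make $T$ steep and fourth-order concave, so Theorem 2 applies. A nonlinear $\rho$ that is $C^3$ up to zero falls under Theorem 4(a). In the remaining case $\rho''''>0$ somewhere, and Theorem 4(b) applies. ∎

These are worst-case results. Algorithm 1 establishes polynomial solvability, and we make no claim about its practical speed. The instances of Theorem 3 use exact ties in the Lasso optimality conditions, and those of Theorem 4 use exponentially small scales. We do not know whether Gaussian noise of inverse polynomial relative size makes descent polynomial for the unweighted Multi-level Lasso on every design.

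## References

Ahmadi, A. A. and Zhang, J. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022a.

Ahmadi, A. A. and Zhang, J. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195, 2022b.

Bian, W., Chen, X., and Ye, Y. Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization. *Mathematical Programming*, 149, 2015.

Candès, E. J., Wakin, M. B., and Boyd, S. P. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In *ICML*, 2017.

Chen, X., Ge, D., Wang, Z., and Ye, Y. Complexity of unconstrained $L_2$-$L_p$ minimization. *Mathematical Programming*, 143, 2014.

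Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*, 2017.

Fan, J. and Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 2001.

Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.

Ge, D., Jiang, X., and Ye, Y. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129, 2011.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Haeser, G., Liu, H., and Ye, Y. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, 178, 2019.

Hinder, O. Cutting plane methods can be extended into nonconvex optimization. In *COLT*, 2018.

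Hu, Y., Li, C., Meng, K., Qin, J., and Yang, X. Group sparse optimization via $\ell_{p,q}$ regularization. *Journal of Machine Learning Research*, 18, 2017.

Huang, J., Ma, S., Xie, H., and Zhang, C.-H. A group bridge approach for variable selection. *Biometrika*, 96, 2009.

Loh, P.-L. and Wainwright, M. J. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16, 2015.

Lozano, A. C. and Świrszcz, G. Multi-level Lasso for sparse multi-task regression. In *ICML*, 2012.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

Murty, K. G. and Kabadi, S. N. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

Polson, N. G. and Scott, J. G. Local shrinkage rules, Lévy processes and regularized regression. *Journal of the Royal Statistical Society, Series B*, 74, 2012.

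Schäffer, A. A. and Yannakakis, M. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20, 1991.

Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 2010.
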